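# A Short Proof of a Lyapunov Theorem for Fixed-time Stability of Discrete-time Autonomous Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Tatari and Modares on fixed-time stability of discrete-time (DT) systems. For a positive definite Lyapunov function that is continuous at the origin and satisfies their two-power decrease condition, the number of steps to the origin is bounded by one lower Riemann sum. No division of the trajectory into phases, comparison system, compactness argument or earlier stability theorem is needed. The settling-time estimate printed in the arXiv version of their theorem is shown to hold near the origin, as stated there, but to fail globally because of a sign in one exponent. The bound proved here never exceeds the corrected estimate, and it is asymptotically optimal as the gain tends to zero with the exponents fixed. When the decrease condition holds globally in expectation, the same integral bounds the mean settling time of a stochastic DT system.

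## I. Introduction

A Lyapunov function reduces a question about the trajectories of a system to a scalar inequality, and the form of that inequality determines the speed of convergence. Under finite-time stability [1], the state arrives exactly at the equilibrium. Under fixed-time stability [2], the arrival time also has a bound that is uniform in the initial state. For continuous-time (CT) systems, such bounds follow by separating variables in a differential inequality.

For DT systems, finite-time stability was studied by Haddad and Lee [3], and fixed-time conditions were given by Lee and Haddad [4] and by Tatari and Modares [5]. The main result of [5], its Theorem 1, asks that the Lyapunov function either vanish at the next step or drop by at least $\alpha\max\{V^{r_1},V^{r_2}\}$. Its proof treats three ranges of initial values and divides the middle range into two phases. Each phase has its own hitting time, telescoping sum and rounding. Lyapunov stability is referred to [3].

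The closest later work is by Rubaiyat and Poveda [6], who allow inputs and much more general decrease rates. For continuous dynamics, their results recover the global stability assertion of [5]. Their argument [6, Lemma 1] builds the monotone envelope of a scalar comparison map, uses compactness twice to obtain a least decrement, and counts the iterations of the envelope. This count does not give the settling-time estimate of [5], even after the correction described below (see Example 3).

In this paper, we prove the theorem of [5], together with a settling-time estimate, from one chain of inequalities along the trajectory. The idea is that every step between two threshold levels uses up at least one unit of area under the reciprocal of the decrease rate, and the total area is finite. The two thresholds are taken from [5]. Counting steps by such an integral is also a known device. It is the discrete form of the CT calculation [1], [2], and it underlies the probabilistic recurrence bound of Karp, Upfal and Wigderson [7] and the variable drift theorem [8], [9], [10]. Our contribution is to observe that this device, applied between the thresholds, replaces both earlier arguments and gives a sharper bound. No result from these references is used in the proofs.

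Section II contains the theorem and its proof. Section III applies the same integral to stochastic systems. Section IV examines the settling-time bounds through examples.

**Notations:** $\mathbb N=\{0,1,2,\dots\}$, and $\|\cdot\|$ is the Euclidean norm. The floor and ceiling functions are $\lfloor\cdot\rfloor$ and $\lceil\cdot\rceil$. A function is *positive definite* if it is zero at the origin and positive elsewhere on its domain. All statements about [5], including equation numbers, concern its arXiv version.

## II. Fixed-time Stability of Deterministic Discrete-time Systems

Let $\mathcal D\subseteq\mathbb R^n$ be an open set containing the origin, and let $F:\mathcal D\to\mathcal D$ satisfy $F(0)=0$. The map $F$ need not be continuous. We study the system

$$y(k+1)=F(y(k)),\qquad k\in\mathbb N. \tag{1}$$

The *settling time* $K(y(0))$ is the least $k$ with $y(k)=0$, and is infinite if there is none. The solution is zero from that time on.

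**Definition 1** *(Fixed-time stability [5]).* System (1) is fixed-time stable if both of the following hold.

1. For each $\epsilon>0$ there is $\delta>0$ such that $\|y(0)\|\le\delta$ implies $\|y(k)\|\le\epsilon$ for all $k$.
2. $K$ is bounded on an open neighborhood $\mathcal N\subseteq\mathcal D$ of the origin.

The property is global if $\mathcal N=\mathcal D=\mathbb R^n$.

Throughout, fix $0<\alpha<1$ and $0<r_1<1<r_2$, and put

$$a=\alpha^{\frac1{1-r_1}}<1,\qquad b=\alpha^{\frac1{1-r_2}}>1,\qquad T=\frac{1-\alpha}{\alpha}\Big(\frac1{1-r_1}+\frac1{r_2-1}\Big).$$

**Theorem 1.** *Let $V:\mathcal D\to[0,\infty)$ be positive definite and continuous at the origin. Suppose that*

$$V(F(y))-V(y)\le-\alpha\min\Big\{\frac{V(y)}{\alpha},\ \max\{V^{r_1}(y),V^{r_2}(y)\}\Big\} \tag{2}$$

*for all $y$ in a neighborhood $\Omega\subseteq\mathcal D$ of the origin.*

1. *System (1) is fixed-time stable, with $K\le1$ on an open neighborhood of the origin.*
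2. *Every solution that stays in $\Omega$ satisfies*

$$K(y(0))\ \le\ \lceil T\rceil+1\ \le\ \Big\lfloor\frac{1-a}{a}\Big\rfloor+\Big\lfloor\frac{b-1}{\alpha}\Big\rfloor+3. \tag{3}$$

*In particular, if $\Omega=\mathcal D=\mathbb R^n$, then (1) is globally fixed-time stable and (3) holds for every initial state.*

**Proof.** The function $\varphi(v)=\alpha\max\{v^{r_1},v^{r_2}\}$ is increasing on $[0,\infty)$, and $\varphi(v)<v$ exactly when $a<v<b$. Condition (2) reads

$$V(F(y))\le\max\{0,\ V(y)-\varphi(V(y))\}. \tag{4}$$

Choose an open ball $\mathcal N\subseteq\Omega$ about the origin on which $V<a$. There the right side of (4) is zero, so every solution starting in $\mathcal N$ is $y(0),0,0,\dots$. This proves part 1.

Now take a solution in $\Omega$, write $v_k=V(y(k))$, and suppose that $y(m+1)\ne0$ for some $m\in\mathbb N$. Then (4) gives $0<v_{k+1}\le v_k-\varphi(v_k)$ for all $k\le m$. Hence $b>v_0>\dots>v_m>a$. Since $1/\varphi$ is decreasing,

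$$m\ \le\ \sum_{k=0}^{m-1}\frac{v_k-v_{k+1}}{\varphi(v_k)}\ \le\ \int_{v_m}^{v_0}\frac{dv}{\varphi(v)}\ <\ \int_a^1\frac{dv}{\alpha v^{r_1}}+\int_1^b\frac{dv}{\alpha v^{r_2}}\ =\ T, \tag{5}$$

where the equality uses $a^{1-r_1}=b^{1-r_2}=\alpha$. Thus $m=\lceil T\rceil$ is impossible, which is the first inequality in (3).

The last two integrands in (5) are at most $1/a$ and $1/\alpha$, respectively. So $T\le\frac{1-a}{a}+\frac{b-1}{\alpha}<\lfloor\frac{1-a}{a}\rfloor+\lfloor\frac{b-1}{\alpha}\rfloor+2$, which gives the second inequality. $\square$

**Remark 1.** Theorem 1 of [5] asserts fixed-time stability, its global version, and the estimate

$$K(y(0))\le\lfloor a(1-a)\rfloor+\Big\lfloor\frac{b-1}{\alpha}\Big\rfloor+3 \tag{6}$$

on some neighborhood of the origin. All three assertions follow from Theorem 1, since the right side of (6) is at least $3$. The radial unboundedness assumed in [5] for the global version is not needed.

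The proof and the first example in [5] also apply (6) to arbitrary initial states. In that range (6) is false, as Example 1 shows. The cause is the step from (21) to (22) in [5], where division by $\alpha a^{r_1}=a$ should produce $(1-a)/a$ instead of $a(1-a)$. With this correction, the estimate of [5] is exactly the right side of (3).

**Remark 2.** The statement in [5] calls $V$ a Lyapunov function but displays only its positivity on $\Omega\setminus\{0\}$. We have given the term its usual meaning, which the proof in [5] also requires. Without some such convention the assertion is false, as two scalar systems with $\Omega=(-1,1)$ show.

- Take $V(y)=y^2(y-2)^2$ and $F(y)=2$ for $y\neq0$. Here $V$ has a second zero outside $\Omega$.
- Take $V(0)=0$, $V(1)=\min\{a,1-\alpha\}$, $F(1)=0$, and $V(y)=F(y)=1$ for $y\notin\{0,1\}$. Here $V$ is discontinuous at the origin.

Both satisfy (2), and neither is Lyapunov stable. If $F$ is continuous at the origin, however, positivity on $\Omega\setminus\{0\}$ is enough. One chooses the ball $\mathcal N$ so that also $F(\mathcal N)\subseteq\Omega$, and the proof is unchanged.

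## III. Fixed-time Stability in Probability of Stochastic Discrete-time Systems

This section is not needed for Theorem 1. It shows that the same constant $T$ controls the system

$$y(k+1)=F(y(k),\nu(k)),\qquad y(0)=y_0\in\mathbb R^n, \tag{7}$$

where $F$ is Borel measurable, $F(0,\cdot)=0$, and the $\nu(k)$ are independent copies of a random vector $\nu$. The settling time $K$ is now a random variable.

**Definition 2** *(Global fixed-time stability in probability [5]).* System (7) has this property if both of the following hold.

1. For all $\epsilon,\rho>0$ there is $\delta>0$ such that $\|y_0\|\le\delta$ implies $\mathbb P(\sup_k\|y(k)\|>\epsilon)\le\rho$.
2. $\mathbb E[K]$ is bounded uniformly in $y_0\in\mathbb R^n$.

The proof below adapts the standard proof of the variable drift theorem [10].

**Theorem 2.** *Let $V:\mathbb R^n\to[0,\infty)$ be continuous and positive definite, and suppose that*

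$$\mathbb E[V(F(y,\nu))]\le\max\{0,\ V(y)-\varphi(V(y))\},\qquad y\in\mathbb R^n. \tag{8}$$

*Then (7) is globally fixed-time stable in probability, and $\mathbb E[K]<T+2$ for every $y_0$.*

**Proof.** If $V(y)\notin(a,b)$, then (8) gives $F(y,\nu)=0$ almost surely. This yields condition 1 of Definition 2, because $V<a$ near the origin. It also settles the case $V(y_0)\ge b$, so assume $V(y_0)<b$.

The function $\Phi(v)=\int_0^v ds/\max\{a,\varphi(s)\}$ is nonnegative, increasing and concave, and $\Phi(b)=1+T$. For $a<v<b$ and $w\ge0$, concavity gives

$$\Phi(w)\le\Phi(v)+\frac{w-v}{\varphi(v)}.$$

Write $v_k=V(y(k))$ and condition on $y(k)$. If $a<v_k<b$, then by (8) the conditional mean of $\Phi(v_{k+1})$ is at most $\Phi(v_k)-1$. Otherwise $y(k+1)=0$ almost surely. Therefore

$$\mathbb P(y(k+1)\ne0)\le\mathbb P(a<v_k<b)\le\mathbb E[\Phi(v_k)]-\mathbb E[\Phi(v_{k+1})],$$

where the expectations are finite by induction. Summing over $k$ gives

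$$\mathbb E[K]=\sum_{k\ge0}\mathbb P(y(k)\ne0)\le1+\Phi(v_0)<T+2.\qquad\square$$

**Remark 3.** Theorem 2 gives the stability assertion of [5, Theorem 3]. That theorem also compares $\mathbb E[K]$ with the settling time of a deterministic scalar recursion, and no such comparison is claimed here.

## IV. Illustrative Examples

The first two examples use the following scalar system, which is the fixed-time stable system of [5, Example 1]:

$$y(k+1)=\operatorname{sign}(y(k))\max\{0,\ |y(k)|-\varphi(|y(k)|)\}. \tag{9}$$

Its right side is continuous, and the radially unbounded function $V(y)=|y|$ satisfies (2) with equality on $\mathbb R$.

**Example 1.** *(Estimate (6) is not global)* Let $\alpha=1/10$, $r_1=1/2$ and $r_2=101$. Then $b=10^{1/100}<1.1$, so both floors in (6) vanish and its right side is $3$. From $y(0)=1$, each step lowers the state by at most $1/10$, so $K(1)\ge10$. Direct iteration gives $K(1)=18$, while the two bounds in (3) are $20$ and $102$.

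**Example 2.** *(Asymptotic optimality)* We show that for (9), with $r_1$ and $r_2$ fixed,

$$\lim_{\alpha\to0}\frac{\sup_y K(y)}{\lceil T\rceil+1}=1. \tag{10}$$

Fix $0<s<1<S$ and start from $y(0)=S$. Take $\alpha$ so small that $q=\alpha\max\{s^{r_1-1},S^{r_2-1}\}<1$. Whenever $v_k\in[s,S]$, we have $v_{k+1}=v_k-\varphi(v_k)\ge(1-q)v_k$, and hence

$$\int_{v_{k+1}}^{v_k}\frac{dv}{\varphi(v)}\le\frac{\varphi(v_k)}{\varphi(v_{k+1})}\le(1-q)^{-r_2}.$$

There are at most $K(S)$ such intervals $[v_{k+1},v_k]$, and they cover $[s,S]$. Thus

$$\alpha K(S)\ge(1-q)^{r_2}\int_s^S\frac{dv}{\max\{v^{r_1},v^{r_2}\}}.$$

Letting $\alpha\to0$, and then $s\to0$ and $S\to\infty$, gives

$$\liminf_{\alpha\to0}\ \alpha\sup_yK(y)\ge\frac1{1-r_1}+\frac1{r_2-1}.$$

The right side is also the limit of $\alpha(\lceil T\rceil+1)$, so (10) follows from (3).

**Example 3.** *(Comparison of the bounds)* Table I evaluates the bounds for the four parameter sets tabulated in [5], where $\alpha$ is the square of the gain $\alpha'$ listed there.

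**Table I.** Settling-time estimates for the parameter sets of [5].

| Case | $\alpha$ | $r_1$ | $r_2$ | Printed estimate (6) | Corrected estimate | $\lceil T\rceil+1$ |
|---|---|---|---|---|---|---|
| 1 | 0.16 | 0.2 | 1.2 | 59601 | 59609 | 34 |
| 2 | 0.49 | 0.9 | 1.1 | 2558 | 3810 | 22 |
| 3 | 0.09 | 0.6 | 1.3 | 34002 | 34412 | 60 |
| 4 | 0.49 | 0.9 | 10 | 3 | 1255 | 12 |

The count in the proof of [6, Lemma 1] is $3+\lfloor(H-\varepsilon)/\delta\rfloor$. For the rate $\varphi$, its constants satisfy $\delta\le\varepsilon\le a$ and $H\ge\sup_v(v-\varphi(v))$. In Case 2 we have $a<8\cdot10^{-4}$ and $H\ge100-\varphi(100)>22$. That count therefore exceeds $27000$, and it implies neither bound in (3).

## V. Conclusion

The fixed-time stability theorem of [5] follows from two facts: the system map vanishes near the origin, and the steps between the two thresholds form a lower Riemann sum for $1/\varphi$. This gives the bound $\lceil T\rceil+1$ for every solution that stays where the decrease condition holds. The bound implies the corrected estimate of [5] and is asymptotically optimal for small gain. Under the global condition (8), the same integral bounds the mean settling time. The perturbed systems studied in [5] and [6] were not treated here.

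## References

[1] S. P. Bhat and D. S. Bernstein, "Finite-time stability of continuous autonomous systems," *SIAM J. Control Optim.*, vol. 38, no. 3, pp. 751–766, 2000.

[2] A. Polyakov, "Nonlinear feedback design for fixed-time stabilization of linear control systems," *IEEE Trans. Autom. Control*, vol. 57, no. 8, pp. 2106–2110, 2012.

[3] W. M. Haddad and J. Lee, "Finite-time stability of discrete autonomous systems," *Automatica*, vol. 122, art. 109282, 2020.

[4] J. Lee and W. M. Haddad, "Fixed time stability and optimal stabilisation of discrete autonomous systems," *Int. J. Control*, vol. 96, 2023.

[5] F. Tatari and H. Modares, "Deterministic and stochastic fixed-time stability of discrete-time autonomous systems," arXiv:2202.11225, 2022. Journal version: *IEEE/CAA J. Autom. Sinica*, vol. 10, no. 4, pp. 945–956, 2023.

[6] S. Rubaiyat and J. I. Poveda, "Fixed-time ISS for interconnected discrete-time systems, Part I: Extinction-based Lyapunov functions," arXiv:2610.00657, 2026.

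[7] R. M. Karp, E. Upfal, and A. Wigderson, "The complexity of parallel search," *J. Comput. Syst. Sci.*, vol. 36, no. 2, pp. 225–253, 1988.

[8] B. Mitavskiy, J. E. Rowe, and C. Cannings, "Theoretical analysis of local search strategies to optimize network communication subject to preserving the total number of links," *Int. J. Intell. Comput. Cybern.*, vol. 2, no. 2, pp. 243–284, 2009.

[9] D. Johannsen, *Random Combinatorial Structures and Randomized Search Heuristics*, Ph.D. thesis, Universität des Saarlandes, 2010.

[10] J. Lengler, "Drift analysis," arXiv:1712.00964, 2017.
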